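\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lo}[1]{\underline{#1}}

\begin{document}

\title{A Short Proof of Zero-Threshold Optimality for Stable, Long-Horizon
Persistent Monitoring with One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one agent that visits the nodes of a graph in a given order and
leaves each node once its uncertainty has fallen to a threshold. Zhou,
Cassandras, Yu and Andersson showed that zero thresholds minimize the mean
uncertainty over a long horizon, assuming that the visiting sequence is
optimal and that the gradients of the node states converge. We prove the
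zero-threshold property by a single comparison of two trajectories, one of
which is paused to keep it in step with the other. If the total load is below
one, the sequence is optimal or periodically visits every node, and the
horizon exceeds an explicit bound, then zero is the unique global minimizer.
No gradient is used, and the targets may be heterogeneous. We also prove the
theorem under its original convergence hypothesis in a few lines, and show
that the exact gradients never satisfy that hypothesis when all nodes keep
being served. An example shows that the conclusion can fail at load one.
\end{abstract}

\section{Introduction}

In \emph{persistent monitoring} on a graph, mobile agents travel among targets
whose uncertainty grows when they are left alone and shrinks when they are
observed. Zhou, Cassandras, Yu and Andersson \cite{zhou} proposed to control
the agents through thresholds on these uncertainties. Their main theorem
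\cite[Theorem~1]{zhou} concerns one agent, an optimal visiting sequence and a
long horizon. It states that the optimal departure thresholds are zero, so that
the agent should clear every node it visits. The proof uses Infinitesimal
Perturbation Analysis (IPA) to derive event-by-event updates for all the state
derivatives. It then solves for the equilibrium of these updates, assumes
convergence, and bounds the resulting cost gradient from below.

Several related results are known. As reported in \cite{zhou}, the case of
homogeneous targets appears in \cite{yu}. Welikala and Cassandras \cite{wel}
take the theorem as given and compute the steady-state cost of a cycle, under
the load condition that we use here. In queueing terms, the model is a fluid
polling system and zero thresholds mean \emph{exhaustive service}. Levy, Sidi
and Boxma \cite{levy} showed by a sample path comparison that exhaustive
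service minimizes the unfinished work at every instant. That work is
proportional to the total uncertainty only when all service rates are equal.
Hu, Dong and Perry \cite[Proposition~4.1]{hu} allow unequal rates and prove
that exhaustive service is optimal for the long-run fluid cost, when each node
is visited exactly once per cycle.

In this paper, we treat unequal rates, repeated visits and a finite horizon by
one direct argument. We run two threshold vectors side by side, and pause the
system with the higher thresholds whenever its agent would leave first. The
total paused time is bounded independently of the horizon. The higher
thresholds, on the other hand, are paid for during almost the whole horizon.
Comparing two service rules visit by visit through their workloads follows
\cite{levy}, and splicing sample paths is in the spirit of the cut-and-paste
technique of \cite{ho}. It is also known that in a periodic fluid regime a
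change of service rule can simply shift a queue's trajectory vertically
\cite[Sec.~3.2]{boon}. Our comparison turns this picture into a finite-horizon
estimate that needs no periodic regime.

The contribution is an elementary, self-contained proof which uses no IPA
equations, no equilibrium and no convergence. When the total load is below one,
it shows that zero is the unique global minimizer, for optimal sequences and
for periodic sequences through all nodes, once the horizon exceeds an explicit
bound (Theorem~\ref{thm}). The load condition takes the place of the
convergence hypothesis of \cite{zhou}, and nothing is lost by this change. We
prove the statement under the original hypothesis as well
(Proposition~\ref{prop}), and show that the exact gradients cannot meet that
hypothesis (Remark~\ref{rem:vac}).

Section II gives the model. Section III compares two trajectories, and
Section IV deduces the theorem. Section V gives a counterexample at load one,
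and Section VI concludes.

\section{Problem formulation}

We use the one-agent setting of \cite[Sec.~IV]{zhou}. There are $M\geq2$
targets at the nodes of a connected graph, with a fixed positive travel time
on each edge.

\textbf{Agent model.} The agent starts at a given node and follows a
\emph{visiting sequence}, which is an infinite walk on the graph. As in
\cite{zhou}, the sequence is held fixed while the thresholds vary.

\textbf{Parametric control.} Let
$\Theta=[\theta_1,\ldots,\theta_M]^\top\geq\mathbf 0$; this is the vector
$\Theta_d$ of \cite{zhou}. An agent at node $i$ is \emph{ready} if the
uncertainty there satisfies $R_i(t)\leq\theta_i$. It departs as soon as it is
ready, possibly on arrival.

\textbf{Target uncertainty model.} Let $N_i(t)=1$ while the agent dwells at
node $i$, and $N_i(t)=0$ otherwise. Given $R_i(0)\geq0$ and rates $0<A_i<B_i$,
\begin{equation}
\dot R_i(t)=A_i-B_iN_i(t). \label{eq:dyn}
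\end{equation}
The agent never dwells at an empty node, so $R_i(t)\geq0$ holds automatically.
We write $R=\sum_iR_i$ and $A=\sum_iA_i$, and call $\rho=\sum_iA_i/B_i$ the
\emph{load}.

\textbf{Objective function.} For a horizon $T>0$, the cost to be minimized and
the peak uncertainty are
\[
J(\Theta)=\frac1T\int_0^TR(t)\,dt,\qquad H(\Theta)=\max_{0\leq t\leq T}R(t).
\]

\section{Sample path comparison}

For $\rho<1$, define three constants that depend only on the rates:
\begin{gather*}
\gamma=\frac{1}{(1-\rho)\min_iB_i},\qquad
\kappa=\max_i\Big(\frac1{A_i}+\frac1{B_i-A_i}\Big),\\
C=(\kappa+\gamma)(1+\gamma A)+\gamma .
\end{gather*}
The next lemma says that raising the thresholds by a total of $\delta$ raises
the cost by about $\delta$.

\begin{lemma}\label{lem:cmp}
Let $\rho<1$ and $\mathbf 0\leq\lo\Theta\leq\Theta$. Set
$\delta_i=\theta_i-\lo\theta_i$, $\delta=\sum_i\delta_i$ and $H=H(\Theta)$.
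For every visiting sequence,
\[
\big|J(\Theta)-J(\lo\Theta)-\delta\big|\leq\frac{CH}{T}\,\delta .
\]
\end{lemma}

\textbf{Proof.}
Run the \emph{upper} system, with thresholds $\Theta$, beside the \emph{lower}
system, with thresholds $\lo\Theta$ and states $\lo R_i$. Whenever the upper
agent is ready and the lower one is not, pause the whole upper system until
both are ready. Let $P(t)$ be the paused time in $[0,t]$, with $P(t)=0$ for
$t<0$. The upper states and the gaps between the systems are then
\[
\tilde R_i(t)=R_i(t-P(t)),\qquad E_i(t)=\tilde R_i(t)-\lo R_i(t).
\]

\textbf{The agents stay together.} We have $E_i(0)=0$. As long as the agents
are together, $E_i$ is constant outside pauses, and during a pause at node $j$,
\begin{equation}
\dot E_i=B_i\ind{i=j}-A_i. \label{eq:gap}
\end{equation}
Thus $E_i$ increases only during pauses at node $i$. At such times
$\tilde R_i\leq\theta_i$ and $\lo R_i\geq\lo\theta_i$, so $E_i$ never exceeds
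$\delta_i$. Hence $\lo R_i\leq\lo\theta_i$ implies $\tilde R_i\leq\theta_i$,
that is, the lower agent is never ready first. By induction on the visits, the
agents always depart together, and \eqref{eq:gap} and $E_i\leq\delta_i$ hold
throughout.

\textbf{The pauses are short.} Dividing \eqref{eq:gap} by $B_i$, summing over
$i$ and integrating gives $(1-\rho)P=\sum_iE_i/B_i$. Since $E_i\leq\delta_i$
and $E_i\leq\tilde R_i$,
\begin{equation}
p:=P(T)\leq\gamma\min\{\delta,H\}. \label{eq:pause}
\end{equation}

\textbf{The gaps persist.} Call a departure from node $i$ with
$\tilde R_i=\theta_i$ a \emph{reset} of $i$. At a reset,
$\lo R_i\leq\lo\theta_i$, and so $E_i\geq\delta_i$. Given $t\in[0,T]$, let $s$
be the last reset of $i$ in $[0,t]$, or $s=0$ if there is none. A visit during
which $\tilde R_i$ falls ends in a reset. Therefore, on $(s,t)$ and apart from
pauses, $\tilde R_i$ first rises at rate $A_i$ and then falls at rate
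$B_i-A_i$, where either phase may be empty. As it stays in $[0,H]$,
\[
t-s\leq\kappa H+p\leq L:=(\kappa+\gamma)H .
\]
In particular, $s$ is a reset if $t>L$. By \eqref{eq:gap}, $E_i$ loses at most
$A_i$ per unit of paused time after $s$, so
\[
\delta_i\ind{t>L}-A_i\big(P(t)-P(t-L)\big)\leq E_i(t)\leq\delta_i .
\]
Now $\int_0^T(P(t)-P(t-L))\,dt=\int_{T-L}^TP(t)\,dt\leq Lp$. Integrating and
summing over $i$ therefore gives
\begin{equation}
\Big|\int_0^T\sum_i\tilde R_i\,dt-TJ(\lo\Theta)-T\delta\Big|
\leq L\delta+ALp. \label{eq:int}
\end{equation}
Finally, the integral in \eqref{eq:int} differs from $TJ(\Theta)$ by at most
$Hp$. Indeed, each of the two equals $\int_0^{T-p}R\,dt$ plus the integral of
a function with values in $[0,H]$ over a set of length $p$. By
\eqref{eq:pause}, the total error $L\delta+ALp+Hp$ is at most $CH\delta$.
$\blacksquare$

\section{One-agent case analysis}

We now deduce that zero thresholds are optimal.

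\begin{assumption}\label{as:load}
The load satisfies $\rho<1$.
\end{assumption}

\begin{assumption}\label{as:seq}
The visiting sequence admits thresholds whose cost is at most $\bar J$, a
constant independent of $T$.
\end{assumption}

The first assumption is the usual stability condition for polling systems.
Given the first, the second is weaker than optimality of the sequence, as
Remark~\ref{rem:per} shows. The sequence is allowed to depend on $T$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:load} and \ref{as:seq} hold, and let
\[
T>T_0:=CR(0)+2AC^2\bar J .
\]
Then $\Theta^\star=\mathbf 0$ is the unique minimizer of $J$ over all
$\Theta\geq\mathbf 0$.
\end{theorem}

\textbf{Proof.}
Take any $\Theta$ with $J(\Theta)\leq\bar J$. Since $\dot R\leq A$, we have
$\frac{d}{dt}R^2\leq2AR$, and hence $H(\Theta)^2\leq R(0)^2+2AT\bar J$. It
follows that $C^2H(\Theta)^2\leq TT_0<T^2$. Lemma~\ref{lem:cmp} with
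$\lo\Theta=\mathbf 0$ now gives $J(\mathbf 0)<J(\Theta)$, unless
$\Theta=\mathbf 0$. Such a $\Theta$ exists by Assumption~\ref{as:seq}, so
$J(\mathbf 0)\leq\bar J$. Thus the thresholds with cost above $\bar J$ are also
worse than zero.
$\blacksquare$

\begin{remark}[Optimal and periodic sequences]\label{rem:per}
Let $\rho<1$, and let the agent repeat a closed walk through all nodes, with
travel time $w$ per lap. Put $V=\sum_i\max\{R_i-\theta_i,0\}/B_i$. Then
$\dot V\leq\rho$ during travel and $\dot V\leq\rho-1$ during dwelling. A lap
that starts with $V=v$ contains at least $v$ units of dwell time, because it
brings each $R_i$ to $\theta_i$ or below. It therefore ends with
$V\leq v+\rho w-(1-\rho)v=\rho(v+w)$. By induction, every lap starts with
$V\leq V(0)+\rho w/(1-\rho)$, and within a lap $V$ gains at most $w$. Thus, for
all $T$,
\begin{gather*}
J(\Theta)\leq H(\Theta)\leq\bar H+\sum_i\theta_i,\\
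\bar H:=\Big(\sum_i\frac{R_i(0)}{B_i}+\frac{w}{1-\rho}\Big)\max_iB_i .
\end{gather*}
So this periodic sequence satisfies Assumption~\ref{as:seq} with
$\bar J=\bar H$. An optimal sequence does at least as well, and satisfies it
with the same $\bar J$.

For the periodic sequence and $\Theta\in[0,b]^M$, Lemma~\ref{lem:cmp} also puts
every coordinate difference quotient of $J$ within $C(\bar H+Mb)/T$ of $1$.
For large $T$, the cost is therefore strictly increasing in each threshold on
this box. Where the derivatives exist, $\partial J/\partial\theta_i=1+O(1/T)$,
which is the limit asserted in \cite[Remark~5]{zhou}.
\end{remark}

\textbf{The original hypothesis.} In place of a load condition,
\cite[Assumption~1]{zhou} requires that the state gradients settle and that $T$
outlast their transient. The proof there works with every node being visited
indefinitely, and with every visit ending as $R_i$ reaches $\theta_i$ from
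above. We call such a trajectory \emph{regular}. Its event times are locally
affine in $\Theta$, so $J$ can be differentiated under the integral sign. This
form of the theorem follows from one identity, independently of
Lemma~\ref{lem:cmp}.

\begin{proposition}\label{prop}
Suppose that the trajectory at $\Theta$ is regular, and that there are
$\epsilon\in(0,1)$, $t_K$ and $c$ such that, for all $i,j$ and all
$t_1,t_2>t_K$,
\[
\Big|\frac{\partial R_i}{\partial\theta_j}(t_1)
-\frac{\partial R_i}{\partial\theta_j}(t_2)\Big|\leq\frac\epsilon M,
\qquad\int_0^{t_K}\frac{\partial R}{\partial\theta_j}\,dt\geq c .
\]
If $T>\max\{t_K,\,t_K-c/(1-\epsilon)\}$, then $\partial J/\partial\theta_j>0$
for every $j$. Hence, if these hypotheses hold throughout a box $[0,b]^M$ or
throughout $\Theta\geq\mathbf 0$, the unique minimizer there is $\mathbf 0$.
\end{proposition}

\textbf{Proof.}
Let a prime denote $\partial/\partial\theta_j$, and let $\tau>t_K$ be a
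departure time from node $i$. Just before $\tau$ we have
$R_i(t)=\theta_i+(A_i-B_i)(t-\tau)$, and just after it
$R_i(t)=\theta_i+A_i(t-\tau)$. Differentiating both expressions and eliminating
$\tau'$ gives
\[
\frac{A_i}{B_i}R_i'(\tau^-)+\Big(1-\frac{A_i}{B_i}\Big)R_i'(\tau^+)=\ind{i=j}.
\]
So $\ind{i=j}$ is a weighted average of two values that $R_i'$ takes after
$t_K$, and therefore
\begin{equation}
|R_i'(t)-\ind{i=j}|\leq\epsilon/M\quad\text{for }t>t_K. \label{eq:near}
\end{equation}
Summing over $i$ and integrating, $TJ'\geq c+(1-\epsilon)(T-t_K)>0$.
$\blacksquare$

\begin{remark}[Why the hypothesis was replaced]\label{rem:vac}
The exact gradients of a regular trajectory never settle in this sense. Let
$w_k$ be the total travel time before the $k$-th visit. During that visit,
\eqref{eq:dyn} gives
\[
\sum_i\frac{R_i(t)}{B_i}=\sum_i\frac{R_i(0)}{B_i}+\rho t-(t-w_k).
\]
The right side does not depend on $\Theta$, so $\sum_iR_i'(t)/B_i=0$. Choose
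$j$ with the smallest $B_j$, and a visit after $t_K$. Then \eqref{eq:near}
would give
\[
\frac1{B_j}=\sum_i\frac{\ind{i=j}-R_i'(t)}{B_i}\leq\frac{\epsilon}{B_j},
\]
which is false. The two-target computation in \cite[Sec.~V]{zhou} does show
convergence. Its arrival update, however, uses the previous node's derivative
after the departure jump, whereas the general formula in \cite[Sec.~III]{zhou}
uses the value before the jump. Theorem~\ref{thm} shows that the conclusion of
\cite{zhou} is nevertheless correct for every stable system.
\end{remark}

\section{Example}

\textbf{Load one: a counterexample.} The conditions $A_i<B_i$, an optimal
sequence and a long horizon do not by themselves make zero thresholds optimal.
Take two nodes joined by an edge of travel time $1$, with
\[
(A_1,B_1)=(1,2),\quad(A_2,B_2)=(2,4),\quad R_i(0)=2,
\]
so that $\rho=1$. The agent starts at node $1$. The only visiting sequence is
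the alternating one, which is therefore optimal. Fix an integer $n\geq1$, and
let $T=4n^2+4n-1$ and $\Theta=[h,0]^\top$ with $0\leq h\leq1/(2n)$.

Each uncertainty falls as fast as it rises. The $k$-th dwell time is thus
$d_k=2k-h$, and the $k$-th departure occurs at time $k^2+2k-1-kh$. Adding the
areas of triangles,
\begin{align*}
\int_0^TR_1\,dt&=hT+\tfrac12d_1^2+\sum_{m=2}^nd_{2m-1}^2\\
&\qquad+\tfrac12\big(4n+1+(2n-1)h\big)^2,\\
\int_0^TR_2\,dt&=2\sum_{m=1}^nd_{2m}^2-1+(2nh)^2 .
\end{align*}
The derivatives at $h=0$ are $8n^2+2n$ and $-8n^2-8n$, whose sum is $-6n<0$. So
there are arbitrarily long horizons for which $\mathbf 0$ is not even a local
minimizer.

\section{Conclusions}

For one agent with load below one, following an optimal sequence or a periodic
sequence through all nodes, zero thresholds are the unique optimum over every
sufficiently long horizon. The proof rests on one observation: a positive
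threshold saves a bounded amount of dwell time, but leaves extra uncertainty in
place for almost the whole mission. The comparison needs both systems to make
the same visits in the same order. It does not address several agents, for
which \cite{zhou} reports a numerical example with positive optimized
thresholds.

\end{document}
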